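\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,booktabs,algorithmic}
\usepackage[ruled]{algorithm}
\allowdisplaybreaks[4]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TV}{\operatorname{TV}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{\LARGE\bf The Communication Price of Privacy in\\ Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many bits private distributed nonconvex optimization requires in high dimension. We consider $N$ nodes that hold $\bar M$-smooth functions on $\R^d$ with initial gaps at most $\Delta$, and that seek a point where the average function has squared gradient norm at most $\epsilon$. Our privacy requirement is weak: the law of the final output must not depend too strongly on how the global objective is split among the nodes. We prove that, on every network, any such algorithm transmits $\tilde\Omega(Nd\bar M\Delta/\epsilon)$ bits. The bound allows arbitrary messages, unlimited local computation, pre-shared keys and a trusted server. A secure gradient method attains it with perfect privacy. Without privacy, variance reduction replaces $N$ by $\sqrt N$ on networks of small diameter. Hence this communication saving is incompatible with privacy, and no encryption of the messages can restore it.
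\end{abstract}

\section{INTRODUCTION}
Communication is a principal cost of solving a nonconvex problem over a network, and it is commonly measured in rounds. Let $T=\bar M\Delta/\epsilon$ denote the order of the iteration count of gradient descent, and let $\gamma$ be the condition number of the graph Laplacian. Chebyshev-accelerated methods reach stationarity in $\cO(\sqrt\gamma\,T)$ rounds, which is optimal within a class of first-order algorithms \cite{sun2019,mancino2023}. In these methods every node handles a $d$-dimensional vector at every iteration, so their total traffic is at least of order $NdT$. Much of this traffic is avoidable. The variance-reduced method SPIDER \cite{fang2018} consults only about $\sqrt N$ nodes per iteration, and MARINA \cite{gorbunov2021} obtains a comparable uplink saving by compression.

A second concern is that the local objectives are confidential. Differentially private methods protect them at some loss of accuracy \cite{nozari2018}. Secure aggregation \cite{bonawitz2017,gupta2017} retains accuracy and reveals only sums. Recently, Ou and Lu \cite{ou2026} proposed RPP and its accelerated variant RPP-CA, which perturb the messages with noise of the size of the latest step. They argue that such protection need not increase communication, although they do not formalize privacy. However, these accuracy-preserving schemes again involve all the nodes at all iterations. This leaves open whether privacy is still free when the comparison is with the cheapest algorithms.

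Existing lower bounds do not settle the question. Those in \cite{sun2019,tyurin2026} restrict how iterates and messages are formed. The unrestricted bounds for quadratic objectives in \cite{tsitsiklis1987,korhonen2021} grow only logarithmically in $1/\epsilon$, and the nonconvex bound in \cite{korhonen2021} concerns global minimization. The work \cite{babichenko2019} treats two-party local search on graphs without privacy. In secure computation, privacy is known to increase communication for certain discrete functions \cite{kushilevitz1992,damgard2019}. Those results constrain the entire view of a participant, whereas we constrain only the output.

In this paper, we show that privacy has a polynomial price. The contributions are the following.
\begin{itemize}
\item[1)] Every algorithm whose output conceals the split of the global objective must transmit $\Omega(NdT/\log^2(NT))$ bits, once $d$ exceeds a polynomial in $N$ and $T$ (Theorem~\ref{thm:main}). This holds on every graph, with no restriction on the form of the messages or on local computation.
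\item[2)] A secure gradient method transmits $\cO(NdT\log(NdT))$ bits and is perfectly private (Proposition~\ref{prop:upper}). Thus, a $d$-dimensional message per node and iteration, the pattern used in \cite{ou2026}, is essentially what privacy demands.
\item[3)] On networks of polylogarithmic diameter with $T\ge\sqrt N$, privacy therefore costs a factor $\tilde\Omega(\sqrt N)$ (see Table~\ref{tab}). An algorithm that beats the lower bound leaks through the solution it returns, even if all its messages are perfectly encrypted.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{ccc}
\toprule
Result & Privacy guarantee & Total bits\\
\midrule
SPIDER \cite{fang2018} & none & $\tilde\cO(Dd(N+\sqrt N\,T))$\\
RPP-CA \cite{ou2026} & informal & $\cO(|\mathcal E|\sqrt\gamma\,dT)$ reals\\
\textbf{Proposition~\ref{prop:upper}} & perfect & $\tilde\cO(NdT)$\\
\textbf{Theorem~\ref{thm:main}} & Definition~\ref{def:private} & $\tilde\Omega(NdT)$\\
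\bottomrule
\end{tabular}
\caption{Communication on a graph with edge set $\mathcal E$ and diameter $D$. SPIDER is run by a coordinator with rounded messages.}
\label{tab}
\end{table}

The proof draws on several known ideas. These are fingerprinting codes \cite{boneh1998,bun2014}, the information-theoretic analysis of set disjointness \cite{baryossef2004}, and asymmetric communication bounds for table lookup \cite{miltersen1998}. The hard function uses a chain of stages as in \cite{carmon2020}, a tube surrounded by a backward flow as in \cite{hirsch1989}, and Fourier features \cite{rahimi2007}. The main new ingredient is a zooming construction. It forces a stationary point to record polynomially many secret choices per stage, at a cost of only polylogarithmically many gradient steps.

Section~\ref{sec:problem} states the model, and Section~\ref{sec:alg} presents the private algorithm. Section~\ref{sec:analysis} establishes the lower bound, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

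\emph{Notations:} We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$, and $\|\cdot\|$ for the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. The norm $\|G\|_{1,1}$ is the least common bound on $|G|$, $\|\nabla G\|$ and the Lipschitz constant of $\nabla G$. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in bits, and $\TV$ is total variation distance. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde on $\cO$ or $\Omega$ hides powers of $\log(NdT)$.

\section{PROBLEM FORMULATION}\label{sec:problem}
The nodes $\mathcal V=[N]$ of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with diameter $D$ address the problem
\begin{equation}
\min_{x\in\R^d}\ f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where only node $i$ knows $f_i$. An \emph{instance} is a tuple $\mathbf f=(f_1,\dots,f_N)$ satisfying two standard conditions.

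\begin{assumption}\label{as:smooth}
Every $f_i$ is $\bar M$-smooth.
\end{assumption}
\begin{assumption}\label{as:gap}
Every $f_i$ satisfies $f_i(0)-\inf f_i\le\Delta$.
\end{assumption}

We fix $\epsilon>0$ with $T:=\bar M\Delta/\epsilon\ge1$.

An \emph{algorithm} runs for finitely many synchronous rounds. Each node has a random seed. The seeds are independent of the instance but may be arbitrarily correlated, which covers public coins and pre-shared keys. In each round, a node may send messages to its neighbors. These are arbitrary measurable functions of its entire objective, its seed and the messages it has received. A message is a self-delimiting binary string whose header names the sender, the receiver and the round, so that timing carries no uncounted information. At the end, node $N$ outputs a point $\hat x$.

The algorithm is \emph{correct} if $\|\nabla f(\hat x)\|^2\le\epsilon$ with probability at least $0.9$ on every instance. Its \emph{cost} is the supremum over instances of the expected total length of all messages. In particular, a broadcast is charged once per receiver.

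\begin{definition}\label{def:private}
An algorithm is \emph{private} if, for any two instances $\mathbf f,\mathbf f'$ with the same average and any Borel set $\mathcal S\subseteq\R^d$,
\begin{equation}\label{eq:private}
\Prob_{\mathbf f}(\hat x\in\mathcal S)\le e^{N}\,\Prob_{\mathbf f'}(\hat x\in\mathcal S)+\tfrac12 .
\end{equation}
\end{definition}

This definition is deliberately weak, which strengthens the lower bound. The observer sees no messages and is allowed to learn all of $f$. Any scheme that reveals nothing beyond $f$ satisfies \eqref{eq:private}, and so does any scheme that is $(N,\frac12)$-differentially private among instances with equal averages. For strongly convex problems the requirement is almost free, since one can approximate the unique minimizer closely and add a little Gaussian noise. The price identified below is thus due to nonconvexity.

\section{ALGORITHM DEVELOPMENT}\label{sec:alg}
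Ordinary rounding of the local gradients is not perfectly private, because the sum of the rounded values depends on the split. We instead encode each coordinate by a Poisson variable whose mean is affine in that coordinate. The law of the sum then depends only on $\nabla f$. The same closure property underlies the Skellam mechanism \cite{agarwal2021}. The encodings are added with pairwise masks as in \cite{bonawitz2017,gupta2017}, which gives Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Poisson-encoded secure gradient method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\Lambda=6T\sqrt\epsilon$, $q=\lceil5\cdot10^5dT^3\rceil$, and a breadth-first spanning tree of $\mathcal G$.
\STATE \textbf{Initialization:} All nodes set $x^0=0$.
\FOR{$k=0,\dots,\lfloor8T\rfloor$}
\STATE Node $i$ draws $v_i\in\mathbb Z^d$ with independent Poisson entries and mean $\frac q{4N}(\mathbf 1+\nabla f_i(x^k)/\Lambda)$.
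\STATE On each edge, one endpoint sends a uniform vector in $\mathbb Z_q^d$. It adds this mask to its own $v_i$, and the other endpoint subtracts it.
\STATE The masked vectors are added modulo $q$ up the tree. The total $v\in\{0,\dots,q-1\}^d$ is sent back down.
\STATE All nodes set $g=\Lambda(4v/q-\mathbf 1)$. If $\|g\|\le\frac34\sqrt\epsilon$, they output $x^k$ and stop.
\STATE All nodes set $x^{k+1}=x^k-\frac{\sqrt\epsilon}{2\bar M}\,g/\|g\|$.
\ENDFOR
\STATE All nodes output $0$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg} is correct, takes $\cO(DT)$ rounds, and has cost $\cO(|\mathcal E|dT\log(NdT))$. The law of its output depends only on $f$. Moreover, if removing a set $\mathcal C$ of nodes leaves $\mathcal G$ connected, then the law of the joint view of $\mathcal C$ depends only on $f$ and $(f_i)_{i\in\mathcal C}$.
\end{proposition}

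Running the algorithm on the spanning tree alone gives a private method of cost $\cO(NdT\log(NdT))$ on every graph. Furthermore, a $(t+1)$-connected graph has a $(t+1)$-connected spanning subgraph with at most $(t+1)N$ edges \cite{nagamochi1992}. On such graphs, protection against any $t$ curious nodes multiplies the cost by only $\cO(t)$.

\section{COMPLEXITY ANALYSIS}\label{sec:analysis}
In this section, we show that no private algorithm is substantially cheaper. Let $N\ge40$. We call the first $n=\lfloor N/2\rfloor$ nodes \emph{data nodes}. The others are \emph{verifiers}, divided as evenly as possible into $20$ groups. We set
\begin{equation}\label{eq:param}
\begin{gathered}
r=\lceil32n^4(N+\ln(100NT))\rceil,\\
J=\lceil\log_4(10^6r)\rceil,\qquad p=\lfloor d/2\rfloor .
\end{gathered}
\end{equation}

The hard function has $K$ \emph{stages}, each with $r$ \emph{cells}. A cell has two secret keys, and a stationary point must display one of them in every cell. The verifiers can jointly recognize these keys but cannot find them cheaply. Each data node holds one key per cell, hidden in one of the $2^p$ rows of a table. Only the verifiers know the address of that row. Without privacy, it suffices to send the address to a single data node. With privacy, the displayed choices must be correlated with the holdings of every data node, so every data node must learn much of every address.

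We fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta(\frac12)=\frac12$ and $\theta=1$ on $[1,\infty)$. In any dimension, let
\[
\varphi(v)=1-\theta(\|v\|-1),\qquad H(v)=\sqrt{1+\|v\|^2}.
\]
Standard packing arguments provide unit vectors $z_1,\dots,z_{d^5}\in\R^b$ with $b=\cO(\log d)$ and pairwise inner products at most $\frac12$. They also provide points $\xi_1,\dots,\xi_{2^p}\in\R^p$ of norm at most $8$ with pairwise distances at least $4$. These represent keys and addresses, respectively. Finally, $\kappa>0$ is a sufficiently small absolute constant. The constants in Lemmas~\ref{lem:cell}--\ref{lem:stationary} and their proofs do not depend on $\kappa$.

\subsection{Cells}
For $\cA\subseteq[d^5]$ and $v\in\R^b$, define
\begin{align*}
\omega_k(v)&=100\,[\langle v,z_k\rangle-0.9\|v\|]_+^2,\\
\psi_\cA(v)&=\|v\|^2-\textstyle\sum_{k\in\cA}\omega_k(v).
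\end{align*}
The cones $\{\omega_k>0\}$ are disjoint. Hence $\psi_\cA$ is $C$-smooth, is homogeneous of degree two, lies between $0$ and $\|v\|^2$, and vanishes on the rays through $z_k$, $k\in\cA$. Let $W(x)=\frac18-\frac14x^2$ for $0\le x\le\frac12$ and $W(x)=\frac14(x-1)^2$ for $x\ge\frac12$.

A cell has a variable $w=(w^0,w^1)\in\R^{2b}$ consisting of two \emph{slots}. For slot $\beta\in\{0,1\}$, group $j$ holds a set $\cA^j_\beta$. These sets are \emph{valid} if one \emph{true key} $k_\beta$ belongs to all $20$ of them and every other key belongs to at most one. The loss of the cell is
\begin{equation}
U(w)=W(\|w\|)+\frac1{20}\sum_{j,\beta}\psi_{\cA^j_\beta}(w^\beta).
\end{equation}
The origin is a stationary point of $U$. The first lemma shows that any mixture of the true keys removes it.

\begin{lemma}\label{lem:cell}
Suppose the sets of both slots are valid.
\begin{itemize}
\item[(i)] If $U(w)<\frac1{16}$, then $\|\nabla U(w)\|^2\ge cU(w)$, and a slot $\beta$ of largest norm satisfies $\omega_{k_\beta}(w^\beta)>0$.
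\item[(ii)] If $g=((1-\nu)z_{k_0},\nu z_{k_1})$ with $\nu\in[0,1]$, and $0<\eta\le c$, then for all $w$,
\[
\big\|\nabla\big(U(w)-\eta\varphi(4w)\langle g,w\rangle\big)\big\|^2\ge c\eta^2U(w).
\]
\end{itemize}
\end{lemma}

\subsection{Zooming}
All stages have to share one address variable in $\R^p$. For this to work, each stage must be clearly finished or unfinished at a stationary point. An average of $r$ cell losses does not have this property, since it barely notices a single cell. We therefore add a zoom level that magnifies the loss as it decreases.

Let $m=2rb$. The state of a stage is $\zeta=(\ell,u)\in\R\times\R^m$, with cell variables $w_e=\sqrt r\,u_e$, $e\in[r]$. Define
\[
\lambda(\ell)=\int_0^\ell\big(\theta(x)-\theta(x-J)\big)dx,\qquad s(\ell)=4^{\lambda(\ell)}.
\]
The \emph{chart} at $\zeta$ is the map $(\ell',v)\mapsto(\ell+\ell',u+v/\sqrt{s(\ell)})$ on $[-1,1]\times\R^m$. We write $\nabla_*G(\zeta)$ for the gradient of $G$ at the origin of this chart, and $\|G\|_*$ for the supremum of $\|G\|_{1,1}$ over all charts. The next lemma realizes this geometry in Euclidean space.

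\begin{lemma}\label{lem:zoom}
Let $\kappa_0=\kappa^4/J$ and $h(\ell,u)=H(\ell-1)+H(u)$. There exist $R=\cO(Jm^3)$, a $C$-smooth function $V\ge0$ on $\R^R$ with $V(0)\le C$, a function $\chi:\R^R\to[0,1]$, and a continuous map $\pi:\{\chi>0\}\to\R\times\R^m$ such that $\tilde G:=\chi\cdot(G\circ\pi)$, extended by zero, satisfies the following.
\begin{itemize}
\item[(i)] $\|\tilde G\|_{1,1}\le C\|G\|_*$.
\item[(ii)] If $\|G\|_*=\cO(\kappa)$ and $\|\nabla(V+\tilde G)(x)\|\le\kappa^2\kappa_0$, then $\chi=1$ near $x$ and $\|\nabla_*(G+\kappa_0h)(\pi(x))\|\le C\kappa\kappa_0$.
\end{itemize}
\end{lemma}

\subsection{The Hard Instance}
The verifiers in group $j$ hold sets $\cA^j_{t,e,\beta}$ for all stages $t\in[K]$, cells $e$ and slots $\beta$. All verifiers hold the addresses $a_1,\dots,a_K\in[2^p]$. Data node $i$ holds a unit vector $g^i_{t,a,e}\in\R^{2b}$ for every $t$, $e$ and row $a\in[2^p]$. Let $g_{t,a}=(\frac1n\sum_ig^i_{t,a,e})_{e\in[r]}$.

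For stage $t$, define the partial losses
\[
E_0=\frac1r\sum_eW(\|w_e\|),\quad E_j=\frac1{20r}\sum_{e,\beta}\psi_{\cA^j_{t,e,\beta}}(w_e^\beta).
\]
Their sum $E=\sum_{j=0}^{20}E_j$ is the average of the cell losses $U_e$. Let $\tau(0)=0$ and $\tau'(x)=\min\{1,400/x\}$. The stage loss, the completion indicator and the hint are
\begin{align*}
\Phi_t&=\varphi(u/100)\Big(\sum_{j=0}^{20}\tau(sE_j)-\lambda-C_0J\Big),\\
P&=\varphi(sE_0/400)\,\theta(\lambda-J+3),\\
Y_g&=\varphi(sE_0/400)\,\frac sr\sum_e\varphi(4w_e)\langle g_e,w_e\rangle .
\end{align*}
Here, the absolute constant $C_0$ makes the bracket in $\Phi_t$ nonpositive for $\|u\|\le200$. For $x_1,\dots,x_K\in\R^R$ and $\xi\in\R^p$, we set
\begin{align}
\alpha_t&=(1-\tilde P(x_t))\textstyle\prod_{k<t}\tilde P(x_k),\notag\\
\Psi_t&=H(\xi-\xi_{a_t})-H(\xi)-\kappa\sum_a\varphi(\xi-\xi_a)\tilde Y_{g_{t,a}}(x_t),\notag\\
F&=\sum_t\Big(V(x_t)+\frac\kappa J\tilde\Phi_t(x_t)\Big)\notag\\
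&\quad+\frac{\kappa^2}J\Big(H(\xi)+\sum_t\alpha_t\Psi_t\Big).\label{eq:F}
\end{align}
The weights $\alpha_t$ select the first unfinished stage.

Since $Y_g$ is linear in $g$, each term of $F$ is known to all nodes, to all verifiers, to one group, or to one data node. We divide each term evenly among those nodes and multiply by $N$. This yields local functions $F_i$ whose average is $F$.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_1$ such that, for any data as above, valid or not, every $F_i$ is $C_1$-smooth and satisfies $F_i(0)-\inf F_i\le C_1K$.
\end{lemma}

We decode a point through the states $\pi(x_t)$. In cell $e$ of stage $t$, let $\beta_{t,e}$ be a slot of largest norm, and let $\hat k_{t,e}$ be a key having the largest inner product with that slot. Ties and points with $\chi(x_t)=0$ are handled by a fixed rule.

\begin{lemma}\label{lem:stationary}
Suppose all sets are valid, and each $g^i_{t,a_t,e}$ consists of the true key in one slot and zero in the other. If $\|\nabla F\|\le\kappa^6/J$ at a point, then $\hat k_{t,e}$ is the true key of slot $\beta_{t,e}$ for all $t$ and $e$.
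\end{lemma}

To obtain an instance, we let $L=C_1J\sqrt\epsilon/(\kappa^6\bar M)$ and
\begin{equation}\label{eq:scale}
f_i(x)=\frac{\bar ML^2}{C_1}F_i(x/L),\qquad K=\Big\lfloor\frac{\kappa^{12}T}{C_1^2J^2}\Big\rfloor .
\end{equation}
Then Assumptions~\ref{as:smooth} and~\ref{as:gap} hold, and $\|\nabla f(x)\|^2\le\epsilon$ is equivalent to $\|\nabla F(x/L)\|\le\kappa^6/J$. From now on we assume, for a sufficiently large absolute constant $C_2$, that
\begin{equation}\label{eq:regime}
N\ge40,\quad T\ge C_2\log^2N,\quad d\ge C_2T(N\log d)^{15}>0.
\end{equation}
Since $J=\cO(\log N+\log\log T)$ and $R=\cO(N^{15}\log^7d)$, this gives $1\le K\le T$, $KR+p\le d$, $2Kr\le d$ and $r\le p/24$. Unused coordinates do not enter the functions.

\subsection{The Lower Bound}
We draw the instance at random, with all of the following choices independent.
\begin{itemize}
\item Each address $a_t$ is uniform.
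\item For each $(t,a,e)$, two keys $k_{t,a,e,0}$ and $k_{t,a,e,1}$ are uniform. A count is drawn uniformly from $\{0,\dots,n\}$, and a uniformly random set of that many data nodes gets the bit $\sigma^i_{t,a,e}=1$. The other data nodes get $0$. The vector $g^i_{t,a,e}$ contains the key of slot $\sigma^i_{t,a,e}$ in that slot, and zero in the other.
\item For each $(t,e,\beta)$, every key is assigned to a uniformly random group and is placed in that group's set with probability $\frac12$. The key $k_{t,a_t,e,\beta}$ is then added to all $20$ sets.
\end{itemize}
The hypotheses of Lemma~\ref{lem:stationary} always hold. We call slot $\beta$ of cell $(t,e)$ \emph{missing} if $\sigma^i_{t,a_t,e}\ne\beta$ for all $i$.

\begin{lemma}\label{lem:missing}
If an algorithm has cost at most $d^2$, then with probability at least $0.99$, no $\hat k_{t,e}$ is the true key of a missing slot of cell $(t,e)$.
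\end{lemma}

Consequently, the output must agree with the data nodes wherever they are unanimous. This is the marking condition of a fingerprinting code \cite{boneh1998}. We measure the correlation of the output with node $i$ by
\[
\rho^i_{t,a,e}=\frac{2\sigma^i_{t,a,e}-1}{|\{j:\sigma^j_{t,a,e}=\sigma^i_{t,a,e}\}|},\quad
S^i_{t,a}=\sum_e\beta_{t,e}\,\rho^i_{t,a,e}.
\]
Correctness makes the average of these scores large on the true rows. Privacy then makes each score large.

\begin{lemma}\label{lem:score}
If a correct and private algorithm has cost at most $d^2$, then with probability at least $\frac13$,
\[
S^i_{t,a_t}\ge r/(4n^2)\quad\text{for all }i\in[n],\ t\in[K].
\]
\end{lemma}

A node can have such a score only if it receives a constant fraction of the $p$ bits of $a_t$. This leads to the main result.

\begin{theorem}\label{thm:main}
Suppose \eqref{eq:regime} holds. On every connected graph with $N$ nodes, every correct and private algorithm has cost at least
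\[
c\,\frac{NdT}{\log^2(NT)}=c\,\frac{Nd\,\bar M\Delta}{\epsilon\,\log^2(N\bar M\Delta/\epsilon)} .
\]
\end{theorem}

Theorem~\ref{thm:main} matches Proposition~\ref{prop:upper} up to logarithmic factors. It covers the complete graph, and hence also a trusted server, which can be merged with node $N$. In contrast, SPIDER uses $\cO(N+\sqrt N\,T)$ local gradients \cite{fang2018}. A coordinator obtains each of them by exchanging two rounded vectors over at most $D$ links. For $T\ge\sqrt N$, the ratio of the private to the non-private cost is therefore $\tilde\Omega(\sqrt N/D)$.

The theorem also has a consequence for centralized finite-sum optimization. Consider a method that queries component gradients with $\tilde\cO(1)$ bits per coordinate. Simulating it on a star graph shows that, under \eqref{eq:regime}, it needs $\tilde\Omega(NT)$ queries if the law of its output depends only on $f$. Among such methods, full-batch gradient descent is essentially optimal.

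\section{CONCLUSIONS}\label{sec:conclusion}
We have shown that private distributed nonconvex optimization requires order $Nd\bar M\Delta/\epsilon$ bits in high dimension, up to logarithmic factors and on every network. The same order suffices for perfect privacy and is necessary for a very weak form of output privacy. We have not optimized the dimension requirement in \eqref{eq:regime}. The cost in smaller dimensions and the exact logarithmic factors remain open.

\section{APPENDIX}
\subsection{Proof of Proposition~\ref{prop:upper}}
The assumptions give $\|\nabla f_i(0)\|\le\sqrt{2T\epsilon}$. Since $\bar M\|x^k\|\le4T\sqrt\epsilon$, we have $\|\nabla f_i(x^k)\|\le\Lambda$, so all Poisson means are nonnegative.

Before reduction modulo $q$, the entries of $\sum_iv_i$ are independent Poisson variables with mean vector $\frac q4(\mathbf 1+\nabla f(x^k)/\Lambda)$. The corresponding $g$ is unbiased, with mean squared error at most $8d\Lambda^2/q$. By Markov's inequality and a union bound over at most $9T$ iterations, $\|g-\nabla f(x^k)\|\le\sqrt\epsilon/4$ holds throughout with probability at least $0.9$. On this event, all entries of the sum are below $q$, and the stopping test certifies $\|\nabla f(x^k)\|^2\le\epsilon$. Moreover, each step decreases $f$ by at least
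\[
\frac{\sqrt\epsilon}{2\bar M}\cdot\frac{\sqrt\epsilon}2-\frac\epsilon{8\bar M}=\frac{\Delta}{8T}.
\]
Hence the algorithm stops within the loop. An iteration takes $\cO(D)$ rounds and $\cO(|\mathcal E|)$ messages of $\cO(d\log(NdT))$ bits.

The law of $v$ given the past depends only on $\nabla f(x^k)$, so the law of the output depends only on $f$. If $\mathcal G-\mathcal C$ is connected, the masks on one of its spanning trees make the masked vectors outside $\mathcal C$ uniform subject to their sum. Given the masks known to $\mathcal C$, the law of that sum depends only on $\sum_{i\notin\mathcal C}\nabla f_i(x^k)$. Induction on $k$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:cell}}
Write $U=W(\|w\|)+\psi(w)$. Then $\nabla U=\mu w+\nabla\psi$ with $|\mu|\le\frac12$. Let $\bar w$ be the projection of $w$ onto the cone $\mathcal K=\R_+z_{k_0}\times\R_+z_{k_1}$, and let $o=w-\bar w$. We claim that
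\begin{equation}\label{eq:normal}
\langle\nabla\psi(w),o\rangle\ge\|o\|^2 .
\end{equation}
It suffices to consider one slot $v$, with true key $z$ and residual $o$. Note that $\langle v,o\rangle=\|o\|^2$ and
\[
\nabla\omega_k(v)=200[\langle v,z_k\rangle-0.9\|v\|]_+\big(z_k-0.9v/\|v\|\big).
\]
In the cone of the true key, $o\perp z$, so the left side of \eqref{eq:normal} is at least $2\|o\|^2$. Outside that cone, $\|o\|\ge\sqrt{0.19}\|v\|$, and at most one $\omega_k$ is active, with weight at most $\frac1{20}$. Since $\|\nabla\omega_k(v)\|\le20\sqrt{0.19}\|v\|$, \eqref{eq:normal} follows.

For $g'\in\mathcal K$, let $\varsigma=\|\nabla U-g'\|$. From \eqref{eq:normal} and $\langle g',o\rangle\le0$, we get $\langle\nabla U-g',o\rangle\ge\frac12\|o\|^2$, and hence $\|o\|\le2\varsigma$. As $\psi\ge0$ is $C$-smooth and vanishes on $\mathcal K$, we obtain $\psi\le C\varsigma^2$ and $\|\mu w-g'\|\le C\varsigma$.

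If $\|w\|\ge\frac12$, then $W=\|\mu w\|^2$, and the choice $g'=0$ gives
\begin{equation}\label{eq:PL}
U\le C\|\nabla U\|^2 .
\end{equation}
If $\|w\|\le\frac12$, then $\mu=-\frac12$ and $\langle\bar w,g'\rangle\ge0$, so
\begin{equation}\label{eq:origin}
\|w\|+\|g'\|\le C\|\nabla U-g'\|.
\end{equation}

\textbf{(i)} The condition $U<\frac1{16}$ forces $\|w\|>\frac12$, so \eqref{eq:PL} applies. A longest slot has squared norm above $\frac18$. Outside the cone of its true key, it would contribute more than $0.95/8>\frac1{16}$ to $U$.

\textbf{(ii)} For $\|w\|\ge\frac12$, the added term has zero gradient and \eqref{eq:PL} applies. For $\|w\|\le\frac12$, we have $U\le1$. If $\|w\|\le\frac14$, use \eqref{eq:origin} with $g'=\eta g$ and $\|g\|\ge1/\sqrt2$. Otherwise, \eqref{eq:origin} with $g'=0$ gives $\|\nabla U\|\ge c$, while the added gradient is $\cO(\eta)$.

\subsection{Proof of Lemma~\ref{lem:zoom}}
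By \cite{alon1986}, there are $Q=\cO(m^3)$ vectors $\varpi_1,\dots,\varpi_Q\in\{\pm1\}^m$ such that a uniformly chosen one has unbiased, $6$-wise independent coordinates. Let
\[
\phi(v)=Q^{-1/2}\big(\cos\langle\varpi_j,v\rangle,\ \sin\langle\varpi_j,v\rangle\big)_{j\in[Q]} .
\]
Then $\|\phi\|=1$. Its $k$-th derivative in a unit direction $e$ has squared norm $Q^{-1}\sum_j\langle\varpi_j,e\rangle^{2k}$. This equals $1$ for $k=1$, and is at most $3$ and $15$ for $k=2$ and $k=3$. In particular, $\|\phi(v)-\phi(v')\|\ge\frac12\|v-v'\|$ whenever $\|v-v'\|\le\frac12$. With $R=1+m+2QJ$, define
\[
\Gamma(\ell,u)=\Big(\ell,\ u,\ \big(\theta(\ell-l-3)\phi(2^lu)\big)_{l\in[J]}\Big)\in\R^R .
\]

In every chart, the derivatives of $\Gamma$ of orders one to three are $\cO(1)$. Indeed, only levels with $2^l\le C\sqrt s$ are nonzero, so the $v$-derivatives are bounded by geometric sums, and at most one level varies with $\ell$ at a time. Moreover,
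\begin{equation}\label{eq:sep}
\begin{split}
&\|\Gamma(\ell,u)-\Gamma(\ell',u')\|\\
&\qquad\ge c\min\big\{1,\ |\ell-\ell'|+\sqrt{s(\ell)}\|u-u'\|\big\}.
\end{split}
\end{equation}
To see this, note that the first coordinate and the bound $\|\partial_\ell\Gamma\|\le C$ reduce the claim to $\ell'=\ell$. Take the largest $l\in[J]$ with $l\le\ell-4$ and $2^l\|u-u'\|\le\frac12$. Either $2^l\ge c\sqrt s$ or $2^l\|u-u'\|>\frac14$, so level $l$ gives \eqref{eq:sep}. If no such $l$ exists, then $s\le C$ or $\|u-u'\|>\frac14$, and the coordinate $u$ suffices.

Let $\delta(x)$ be the distance from $x$ to the closed image of $\Gamma$. Suppose $\delta(x)<3\delta_0$, where $\delta_0<\frac12$ is a small absolute constant. By \eqref{eq:sep}, all nearest points lie in a ball of radius $\cO(\delta_0)$ in one chart. On this ball, $\|x-\Gamma\|^2$ is $c$-strongly convex, because \eqref{eq:sep} bounds the differential of $\Gamma$ from below. Hence there is a unique nearest point $\Gamma(\pi(x))$. Implicit differentiation of $(\mathrm D\Gamma)^{\mathsf T}(x-\Gamma)=0$ shows that the first two derivatives of $\pi$ are $\cO(1)$ in this chart.

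Let $\Upsilon$ be smooth and nondecreasing, equal to $\delta^2$ on $[0,\delta_0]$ and constant on $[2\delta_0,\infty)$. Writing $x=(\ell,u,y)$, we set
\[
\chi=\varphi(2\delta/\delta_0),\qquad V=\Upsilon(\delta)+\kappa_0h(\ell,u)+\kappa\kappa_0H(y).
\]
The stated properties of $V$ and part (i) follow from the chain rule.

For (ii), suppose first that $\delta(x)\ge\delta_0$, so that $\nabla\tilde G(x)=0$.
\begin{itemize}
\item Let $\ell\le2$. The image of $\Gamma$ coincides with $\{y=0\}$ up to level $4$, so $\Upsilon(\delta)=\Upsilon(\|y\|)$ near $x$, and $\|y\|\ge\delta_0$. The derivative of $V$ along $y/\|y\|$ is thus at least $c\kappa\kappa_0$.
\item Let $\ell>2$. Differentiate along $\partial_\ell\Gamma(\pi(x))$ if $\delta(x)<3\delta_0$, and along the first axis otherwise. This direction has norm $\cO(1)$, $\ell$-component $1$ and $u$-component $0$, and $\Upsilon(\delta)$ has zero derivative along it. The derivative of $V$ is thus at least $\kappa_0(\frac12-C\kappa)$.
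\end{itemize}
Both cases contradict the hypothesis, so $\delta(x)<\delta_0$.

Now $\nabla\Upsilon(\delta)$ has norm $2\delta$, and all other gradients are $\cO(\kappa)$. Hence $\delta(x)<\delta_0/2$, and $\chi=1$ near $x$. Since $G\circ\pi$ is constant along the normal through $x$, we even have $\delta(x)\le C\kappa_0$.

Finally, let $e$ be a unit vector in the chart at $\pi(x)$, and differentiate at $x$ along the tangent vector $(\mathrm D\Gamma)e$. The term $\Upsilon(\delta)$ contributes zero, and $\kappa\kappa_0H(y)$ contributes $\cO(\kappa\kappa_0)$. The derivative of $G\circ\pi+\kappa_0h$ differs by $\cO(\kappa\delta(x))$ from its value at $\Gamma(\pi(x))$, which is $\langle\nabla_*(G+\kappa_0h),e\rangle$. This proves (ii).

\subsection{Proof of Lemma~\ref{lem:smooth}}
Each $E_j$ is nonnegative and $C$-smooth in $u$. In a chart, $X_j=sE_j$ therefore satisfies $\|\partial_vX_j\|\le C\sqrt{X_j}$ and $\|\partial_v^2X_j\|\le C$, with second derivatives understood almost everywhere. Each $\ell$-derivative contributes a bounded factor. It follows that $\tau(X_j)$ has bounded first and second derivatives, and its value is $\cO(J)$ for $\|u\|\le200$. Thus every summand of $\Phi_t$ has $\|\cdot\|_*\le CJ$.

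Only cells with $W\ge\frac1{16}$ contribute to $Y_g$, and there are at most $16rE_0$ of them. For $\|g_e\|\le1$, the factor $\frac sr\sum_e\varphi(4w_e)\langle g_e,w_e\rangle$ therefore has size $\cO(X_0)$, $v$-gradient $\cO(\sqrt{X_0})$ and $v$-Hessian $\cO(1)$. Because of the cutoff in $X_0$, we get
\begin{equation}\label{eq:PY}
\|P\|_*+\|Y_g\|_*\le C,\qquad|\partial_\ell P|+|\partial_\ell Y_g|\le C\lambda'.
\end{equation}
The bumps $\varphi(\xi-\xi_a)$ do not overlap. Hence the address part of $\Psi_t$, and its hint part formed with any one node's vectors, have $\|\cdot\|_{1,1}\le C$.

It remains to control the weights $\alpha_t$. Let $p_k=\tilde P(x_k)\in[0,1]$ and $Q_k=\sum_{l\le k}(1-p_l)$. Along a unit direction $(v_k)_k$, smoothness gives $|\dot p_k|\le C\sqrt{1-p_k}\|v_k\|$ and $|\ddot p_k|\le C\|v_k\|^2$. The $\alpha_t$ are multilinear in the $p_k$, and for $k<l$,
\[
\sum_t\Big|\frac{\partial\alpha_t}{\partial p_k}\Big|\le Ce^{-Q_k},\quad
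\sum_t\Big|\frac{\partial^2\alpha_t}{\partial p_k\partial p_l}\Big|\le Ce^{-\frac{Q_k+Q_l}2}.
\]
Since $\sum_k(1-p_k)e^{-Q_k}\le1$, the Cauchy--Schwarz inequality gives $\sum_ke^{-Q_k/2}|\dot p_k|\le C$. Therefore $\sum_t(\alpha_t+|\dot\alpha_t|+|\ddot\alpha_t|)\le C$, so the $\alpha$-weighted sums also have $\|\cdot\|_{1,1}\le C$.

The other terms of \eqref{eq:F} act on disjoint blocks of variables. The split among the nodes introduces only bounded factors, because $n$ and all group sizes are at least $cN$. This proves smoothness. The gap bound holds because $V,H\ge0$, $V(0)\le C$, and the remaining terms are $\cO(K)$ in total.

\subsection{Proof of Lemma~\ref{lem:stationary}}
The definition of $W$ gives
\begin{gather*}
\tfrac18\|u\|^2-\tfrac14\le E_0\le E\le\tfrac54\|u\|^2+\tfrac14,\\
\langle\nabla E_0,u\rangle\ge\tfrac14(\|u\|^2-1).
\end{gather*}
Also, $\langle\nabla E_j,u\rangle=2E_j\ge0$ for $j\ge1$. The first bound shows that $P$ and $Y_g$ vanish for $\|u\|\ge90$. Where $P\ne0$, we have $rE_0\le800r/4^{J-3}<\frac1{16}$, so $Y_g=0$. Thus $\tilde P\tilde Y_g=0$.

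Fix $t$ and freeze all variables except $x_t$. Up to a constant, $F$ then equals $V+\tilde G$ with
\[
G=\tfrac\kappa J\big(\Phi_t+\kappa c_1P-\kappa^2c_2Y_g\big),
\]
where $|c_1|\le C$, $c_2\in[0,1]$, and $g=g_{t,a}$ for some row $a$. By Lemma~\ref{lem:zoom}, $\chi=1$ near $x_t$, and at $\zeta=\pi(x_t)$,
\begin{equation}\label{eq:stat}
\big\|\nabla_*\big(\Phi_t+\kappa c_1P-\kappa^2c_2Y_g+\kappa^3h\big)\big\|\le C\kappa^4 .
\end{equation}

\textbf{(i)} We first locate $\zeta$. Suppose $\ell\le2$, so that $s\le16$, and suppose $\|u\|\ge4$. The derivative of $\Phi_t$ along $u/\|u\|$ is nonnegative by the choice of $C_0$, and it is at least $c$ if $\|u\|\le100$. It therefore dominates the terms with $P$ and $Y_g$. The term $\kappa^3h$ adds at least $\kappa^3/2$, contradicting \eqref{eq:stat}. Hence $\ell\le2$ implies $\|u\|<4$ and $sE<400$.

By \eqref{eq:PY}, the $\ell$-derivative in \eqref{eq:stat} is
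\begin{multline*}
\varphi(\tfrac u{100})\lambda'\Big(\ln4\sum_j\min\{sE_j,400\}-1+\cO(\kappa)\Big)\\
+\kappa^3H'(\ell-1).
\end{multline*}
If $\ell\ge2$ and $sE\ge1$, this is at least $\kappa^3/2$, which is impossible. Thus, in all cases, $\|u\|<4$ and $sE<400$. Near $\zeta$, we consequently have $\Phi_t=sE-\lambda-C_0J$ and $\varphi(sE_0/400)=1$.

If $sE\le\frac12$, the bracket above is at most $-\frac14$. The derivative is then at most $-\frac18+\kappa^3$ for $\frac12\le\ell\le J$, and at most $-\kappa^3/3$ for $\ell\le\frac12$. Therefore
\begin{equation}\label{eq:half}
\ell\le J\ \Longrightarrow\ sE>\tfrac12 .
\end{equation}

\textbf{(ii)} Call the stage \emph{finished} if $\lambda\ge J-3$. In that case $\sum_eU_e=rE<400r/4^{J-3}<\frac1{16}$. Lemma~\ref{lem:cell}(i) and the $v$-part of \eqref{eq:stat} give
\[
c\,sE\le\frac sr\sum_e\|\nabla U_e\|^2\le C\kappa^2 .
\]
By \eqref{eq:half}, $\ell>J$, so $\lambda>J-1$. Thus $\tilde P=1$ near $x_t$ for a finished stage. For an unfinished stage, $\tilde P=0$ near $x_t$ and $\ell\le J$.

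\textbf{(iii)} Suppose $t$ is the first unfinished stage. By (ii), $\alpha_t=1$ and all other weights vanish nearby. The $\xi$-gradient of \eqref{eq:F} gives $\|\nabla H(\xi-\xi_{a_t})\|\le C\kappa$, so $\|\xi-\xi_{a_t}\|<1$. Hence $c_2=1$ and $g=g_{t,a_t}$. Lemma~\ref{lem:cell}(ii) with $\eta=\kappa^2$ and \eqref{eq:stat} now yield $c\kappa^4sE\le C\kappa^6$, contradicting \eqref{eq:half}.

All stages are therefore finished, and Lemma~\ref{lem:cell}(i) gives the claim.

\subsection{Proof of Lemma~\ref{lem:missing}}
We use two standard facts here and in the proof of Theorem~\ref{thm:main}. A binary string of expected length $B$ has entropy at most $2B+1$. For fixed seeds and any partition of the nodes, the inputs that produce a given list of messages between the parts form a product set, and the same holds for the list of all messages. The argument below adapts \cite{baryossef2004}.

Fix a slot $(t,e,\beta)$. Condition on the seeds and on all random choices except the true key and the $20$ sets of this slot. If the slot is missing, its true key is uniform and enters the instance only through these sets.

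Let $\Pi$ consist of all messages and $\hat k_{t,e}$. Consider the \emph{null experiment}, in which the true key is not added to the sets, and let $H_0$ be the entropy of $\Pi$ in it. By Lemma~\ref{lem:smooth}, its inputs are still instances. Hence the mean of $H_0$ over the conditioning is $\cO(d^2)$. Let $\iota_k$ be the group to which key $k$ is assigned, and let $b_k$ be its inclusion coin. Independence of the coins gives
\[
\textstyle\sum_k\mathsf I(b_k;\Pi\mid\iota)\le H_0 .
\]

For $I\subseteq[20]$, let $\mathbb Q_{k,I}$ be the law of $\Pi$, given $(\iota_l)_{l\ne k}$, when exactly the groups in $I$ hold $k$ and the other keys follow the null experiment. By Pinsker's inequality, the average of $\TV(\mathbb Q_{k,\emptyset},\mathbb Q_{k,\{j\}})$ over $k$, $j$ and $\iota$ is at most $\sqrt{2H_0/d^5}$.

Under each $\mathbb Q_{k,I}$, the groups have independent inputs. By the product property, on the support of $\mathbb Q_{k,\emptyset}$ the ratio $\mathbb Q_{k,[20]}/\mathbb Q_{k,\emptyset}$ is the product of the ratios $L_j=\mathbb Q_{k,\{j\}}/\mathbb Q_{k,\emptyset}$. Since $[1-\prod_jL_j]_+\le\sum_j[1-L_j]_+$,
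\[
\TV(\mathbb Q_{k,\emptyset},\mathbb Q_{k,[20]})\le\sum_j\TV(\mathbb Q_{k,\emptyset},\mathbb Q_{k,\{j\}}).
\]
The actual experiment with true key $k$ has law $\mathbb Q_{k,[20]}$. Moreover, $\mathbb Q_{k,\emptyset}$ is at most twice the corresponding null law. Thus $\hat k_{t,e}$ is the true key with probability at most $2d^{-5}+20\sqrt{2H_0/d^5}$. Averaging over the conditioning gives $\cO(d^{-3/2})$. A union bound over the $2Kr\le d$ slots completes the proof.

\subsection{Proof of Lemma~\ref{lem:score}}
In any cell, $\sum_i\rho^i$ equals $1$ if all bits are $1$, equals $-1$ if all bits are $0$, and equals $0$ otherwise. By correctness and Lemmas~\ref{lem:stationary} and~\ref{lem:missing}, with probability at least $0.89$ no $\beta_{t,e}$ is a missing slot. In that case, $\sum_iS^i_{t,a_t}$ is the number of cells in row $a_t$ whose bits are all $1$. This number is binomial with mean $r/(n+1)$. By Hoeffding's inequality and \eqref{eq:param}, it is at least $r/(2n)$ for all $t$ with probability at least $0.99$. Hence, with probability at least $0.88$,
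\begin{equation}\label{eq:mean}
\bar S_t:=\frac1n\sum_iS^i_{t,a_t}\ge\frac r{2n^2}\quad\text{for all }t.
\end{equation}

Let $\mathcal S$ be the set of outputs for which $S^i_{t,a_t}<\bar S_t-r/(4n^2)$ for some $i$ and $t$, where the scores use the bits of $\mathbf f$. Form $\mathbf f'$ by permuting the bits among the data nodes, uniformly and independently in each cell of each true row. The vectors $g_{t,a}$ are unchanged, so $\mathbf f$ and $\mathbf f'$ have the same average.

Condition on the data of $\mathbf f'$ and on the output of a run on $\mathbf f'$. The bits of $\mathbf f$ in the true rows are then independent uniform permutations of those of $\mathbf f'$. For this output, each $S^i_{t,a_t}$ is thus a sum of $r$ independent terms in $[-1,1]$ with mean $\bar S_t$, and $\bar S_t$ is fixed. By Hoeffding's inequality, this output lies in $\mathcal S$ with probability at most
\[
nK\exp\big(-r/(32n^4)\big)\le e^{-N}/100 .
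\]
Applying \eqref{eq:private} to each pair $(\mathbf f,\mathbf f')$ and averaging, we find that the output on $\mathbf f$ lies in $\mathcal S$ with probability at most $0.51$. Together with \eqref{eq:mean}, this proves the lemma, since $0.88-0.51>\frac13$.

\subsection{Proof of Theorem~\ref{thm:main}}
Since $NdT\le d^2$, we may assume that the cost is at most $d^2$. Fix a data node $i$, and let $B_i$ be the expected number of bits it receives on the random instance.

Let $Z$ collect the seeds, all keys $k_{t,a,e,\beta}$, the group assignments and coins, and the bits of the other data nodes. Let $\mathbf a=(a_t)_t$, and let $\Sigma$ be the table of bits of node $i$. Given $Z$, the variables $\mathbf a$ and $\Sigma$ are independent. The input of node $i$ is a function of $\Sigma$, and all other inputs are functions of $\mathbf a$. Let $\Pi$ consist of the messages to and from node $i$, together with $(\beta_{t,e})_{t,e}$, which node $N$ computes. By the product property, $\mathbf a$ and $\Sigma$ remain independent given $(Z,\Pi)$.

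\textbf{(i)} We show that only a few rows can have a large score. Given $Z$, the entries of $\Sigma$ are independent. If $\nu$ other data nodes have bit $1$ in a cell, then node $i$ has bit $1$ with probability $(\nu+1)/(n+1)$. The conditional mean of its score $\rho^i$ is therefore
\[
\frac{\nu+1}{n+1}\cdot\frac1{\nu+1}-\frac{n-\nu}{n+1}\cdot\frac1{n-\nu}=0 .
\]
For any fixed $(\beta_{t,e})$ and any row, Hoeffding's inequality thus bounds the probability of $S^i_{t,a}\ge r/(4n^2)$ given $Z$ by $0.01$. Define the list
\[
\mathcal L_t=\big\{a:\ \Prob\big(S^i_{t,a}\ge r/(4n^2)\,\big|\,Z,\Pi\big)\ge\tfrac16\big\}.
\]
For $a\in\mathcal L_t$, Pinsker's inequality shows that the law of row $(t,a)$ of $\Sigma$ given $(Z,\Pi)$ has relative entropy at least $c$ from its law given $Z$. The rows are independent given $Z$, so superadditivity of relative entropy gives
\[
\mathbb E|\mathcal L_t|\le C\,\mathsf I(\Sigma;\Pi\mid Z)\le Cd^2\le2^{p/2}.
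\]

\textbf{(ii)} We show that the true address is often in this list. Conditional independence and Lemma~\ref{lem:score} give
\[
\tfrac13\le\Prob\big(S^i_{t,a_t}\ge r/(4n^2)\big)\le\tfrac16+\Prob(a_t\in\mathcal L_t).
\]
A uniform address independent of $(Z,\Pi)$ would lie in $\mathcal L_t$ with probability at most $2^{-p/2}$. Data processing for this event yields $\mathsf I(a_t;\Pi\mid Z)\ge p/12-1$. Since the addresses are independent,
\[
\mathsf I(\mathbf a;\Pi\mid Z)\ge K(p/12-1).
\]

\textbf{(iii)} Given $Z$ and $\Sigma$, the messages received by node $i$ determine those it sends. As $\mathbf a$ and $\Sigma$ are independent given $Z$,
\[
\mathsf I(\mathbf a;\Pi\mid Z)\le\mathsf H(\Pi\mid Z,\Sigma)\le2B_i+1+Kr .
\]
Combining the last two displays with $r\le p/24$ gives $B_i\ge cKd$. This holds for all $n$ data nodes under the same distribution of instances, so the cost is at least $cNKd$. Finally, \eqref{eq:param} and \eqref{eq:scale} give $K\ge cT/\log^2(NT)$, which proves the theorem.

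\end{document}
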